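\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsvgd}{\varepsilon_{\rm vgd}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Rate of Policy Mirror Descent\\ over All Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy mirror descent (PMD) converges to the best policy in a convex, gradient dominated class at a rate that does not depend on the number of states. The known guarantees are slower than tabular ones, are polynomial in the number of actions $A$, and require forced exploration. We show that no choice of mirror map removes any of these drawbacks. For every mirror map, fixed step size and exploration rate, the worst-case error of exact PMD after $K$ iterations is $\Omega(\min\{1,(A/K)^{2/3}\})$, and without exploration it is $\Omega(1)$. A sharper analysis shows that the Euclidean regularizer matches the lower bound in both $A$ and $K$. The obstruction is specific to Bregman divergences: with a high power of the $\ell_1$ distance as its proximal term, the same update has error $O(\log K/K)$ for every $A$.
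\end{abstract}

\section{Introduction}
Policy mirror descent (PMD; \citealp{xiao2022,lan2023}) improves a policy within a class $\Pi$ by repeating the step
\begin{equation}\label{eq:step}
\pi^{k+1}\gets\argmin_{\pi\in\Pi}\E_{s\sim\mu^k}\Big[H\ip{Q^k_s,\pi_s}+\frac1\eta B_R(\pi_s,\pi^k_s)\Big].
\end{equation}
Here $\mu^k$ and $Q^k$ are the occupancy measure and action-value function of $\pi^k$, $H$ is the effective horizon, and $B_R$ is the Bregman divergence of a mirror map $R$. Much of the appeal of the method lies in the freedom to choose $R$. When $\Pi$ contains all policies, or is closed under the state-wise update, negative entropy gives an $O(1/K)$ rate with at most logarithmic dependence on the number of actions \citep{agarwal2021,xiao2022,alfano2023}.

\citet{sherman2025a} gave the first best-in-class guarantees without closure, assuming only that $\Pi$ is convex and gradient dominated. With $\eps$-greedy exploration they obtain error $O(A^{3/2}K^{-2/3})$ for the Euclidean regularizer and $O(A^{3/2}K^{-2/7})$ for negative entropy. Their analysis needs a smooth regularizer, and needs exploration to make the value function smooth in a local norm. They pose the removal of these two requirements as open directions. In particular, their work leaves open whether some mirror map recovers the tabular guarantees.

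This paper determines the best rate that any mirror map can achieve in their setting.

\subsection{Main results}
We minimize the discounted cost $V(\pi)$ over $\Pi$, and write $V^\star(\Pi)$ for its minimum. The structural assumption is that of \citet{sherman2025a}; see also \citet{bhandari2024}.

\begin{definition}[Variational gradient dominance]
The class $\Pi$ is $(C_\star,\epsvgd)$-VGD if every $\pi\in\Pi$ satisfies
\[
V(\pi)-V^\star(\Pi)\le C_\star\max_{\tilde\pi\in\Pi}\ip{\nabla V(\pi),\pi-\tilde\pi}+\epsvgd .
\]
\end{definition}

\begin{theorem*}[informal]
Let an instance consist of an MDP with $A$ actions and $H=2$, a convex $(2,0)$-VGD class, and an initial policy. Then exact PMD with $\eps$-greedy exploration satisfies
\[
\inf_{R,\,\eta,\,\eps}\ \sup_{\text{instances}}\ \big(V(\pi^K)-V^\star(\Pi)\big)=\Theta\big(\min\{1,(A/K)^{2/3}\}\big),
\]
and the Euclidean regularizer attains this order. With $\eps$ fixed to $0$, the same quantity is $\Theta(1)$.
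\end{theorem*}

The infimum ranges over all regularizers that are strictly convex and differentiable inside the simplex. They need not be separable, symmetric or smooth, and may be tuned to $A$ and $K$. The main difficulty is therefore to follow the iterates of an algorithm about which almost nothing is known. We do so by building each hard instance from just two segments of the simplex, and proving that every mirror map has a suitable pair.

\subsection{Discussion: mirror maps vs.\ other proximal terms}
Table~\ref{tab:rates} places our bounds among the known ones.

\begin{table}[ht]
\centering\small
\caption{Guarantees for convex VGD classes with exact updates, constant $H$ and $C_\star$, $\epsvgd=0$, and $K\ge A$.}
\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Paper}&\textbf{Method}&\textbf{Error}\\
\midrule
\citet{sherman2025a}&PMD, Euclidean&$O(A^{3/2}K^{-2/3})$\\
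\citet{sherman2025a}&PMD, negative entropy&$O(A^{3/2}K^{-2/7})$\\
\citet{sherman2025b}&Squared $\ell_1$ proximal term&$O(AK^{-2/3})$\\
\citet{sherman2025b}&Conservative policy iteration&$O(1/K)$\\
\midrule
\textbf{Theorem~\ref{thm:lower}}&PMD, any mirror map&$\Omega(A^{2/3}K^{-2/3})$\\
\textbf{Theorem~\ref{thm:lower}}&PMD, any mirror map, no exploration&$\Omega(1)$\\
\textbf{Theorem~\ref{thm:euclid}}&PMD, Euclidean&$O(A^{2/3}K^{-2/3})$\\
\textbf{Theorem~\ref{thm:power}}&High-power $\ell_1$ proximal term&$O(\log K/K)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Large action spaces.} With the best mirror map, accuracy $\Delta$ takes $\Theta(A/\Delta^{3/2})$ iterations. Thus even a fixed accuracy takes $\Omega(A)$ iterations. The cost is not statistical, since the algorithm receives exact action values for all actions.
\item \textbf{The source of the obstruction.} Theorem~\ref{thm:power} keeps the assumptions, the on-policy weighting and the fixed step size of Eq.~\eqref{eq:step}. It changes only the distance, so the lower bound is a property of Bregman divergences.
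\item \textbf{Scope.} As in \citet{sherman2025a}, the step size is fixed and the initial policy is arbitrary. The hard instance depends on $R,\eta,\eps$ and $K$. Our bounds match in $A$ and $K$; we make no such claim for $H$ or $C_\star$. The constant in the lower bound is very small and has not been optimized.
\end{itemize}

\subsection{Additional related work}
\paragraph{Policy optimization under VGD.}
The closest works are \citet{sherman2025a,sherman2025b}. The first shows that its local smoothness constant must deteriorate as exploration vanishes, and observes that policy iteration can fail to converge under VGD. These examples do not bound the rate of PMD, but we use ideas from both: states behind a rare action are barely regularized, and large steps oscillate. The second analyzes conservative policy iteration \citep{kakade2002} as a Frank--Wolfe method and introduces the squared $\ell_1$ proximal term. Our upper bounds refine these analyses. The penalty in Theorem~\ref{thm:power} is an on-policy substitute for the maximum over states in \citet{schulman2015}.

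\paragraph{Lower bounds for PMD.}
For the complete policy class, \citet{johnson2023} show that the linear rate $\gamma^K$ is optimal, and \citet{barua2026} prove an iteration lower bound for constant-step natural policy gradient that is logarithmic in $A$. \citet{liwei2026} construct a mirror map whose policies do not converge although their values do. \citet{lizhang2026} prove hardness for offline updates, caused by distribution shift. We know of no earlier lower bound for on-policy PMD under VGD that covers arbitrary mirror maps.

\paragraph{Techniques.}
Our clock adapts the chain constructions of non-convex optimization \citep{carmon2020}. Comparing the diagonals of a cube with its edges goes back to \citet{enflo1969}, and cubes appear in lower bounds for Bregman near neighbor search \citep{abdullah2014}. Polynomials were encoded as values of constrained policies by \citet{vlassis2012}.

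\section{Preliminaries}
\paragraph{Discounted MDPs.}
An MDP has a finite state space $\cS$, an action set $\cA$ of size $A\ge2$, costs in $[0,1]$, a discount factor $\gamma$ and an initial distribution. We put $H=1/(1-\gamma)$. A policy $\pi$ plays $\pi_s\in\Delta(\cA)$ at state $s$. Its expected discounted cost is $V(\pi)$, its action values are $Q^\pi_{s,a}\in[0,H]$, and its occupancy measure is $\mu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s\mid\pi)$.

For any initial distribution and any two policies, with $\delta=\tilde\pi-\pi$, the value difference lemma \citep{kakade2002} and the policy gradient theorem \citep{sutton1999} state that
\begin{equation}\label{eq:basic}
V(\tilde\pi)-V(\pi)=H\,\E_{s\sim\mu^\pi}\ip{Q^{\tilde\pi}_s,\delta_s},\qquad
\ip{\nabla V(\pi),\delta}=H\,\E_{s\sim\mu^\pi}\ip{Q^{\pi}_s,\delta_s}.
\end{equation}

\subsection{Problem setup}
A \emph{mirror map} is a convex function $R\colon\Delta(\cA)\to\mathbb R\cup\{\infty\}$ that is finite, differentiable and strictly convex on the relative interior. Its gradient is then continuous there. For any differentiable convex $g$ we write $B_g(p,q)=g(p)-g(q)-\ip{\nabla g(q),p-q}$.

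Let $u$ be the uniform policy, $\pi^\eps=(1-\eps)\pi+\eps u$, and $\Pi^\eps=\{\pi^\eps:\pi\in\Pi\}$. For $\eps<1$ we call $\pi$ the \emph{non-exploratory version} of $\pi^\eps$. We study Algorithm~\ref{alg:pmd}, with no actor or critic error.

\begin{algorithm}[ht]
\caption{On-policy PMD with exploration}\label{alg:pmd}
\begin{algorithmic}
\STATE \textbf{Input:} mirror map $R$, step size $\eta>0$, exploration rate $\eps\in[0,1]$, policy $\pi^1\in\Pi^\eps$
\FOR{$k=1,2,\dots$}
\STATE Obtain $\pi^{k+1}$ from Eq.~\eqref{eq:step}, with $\Pi^\eps$ in place of $\Pi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Additional notation.}
We write $\norm{\delta}_{L^\nu(\mu),j}=(\E_{s\sim\mu}\norm{\delta_s}_j^\nu)^{1/\nu}$ and ${\rm TV}(p,q)=\frac12\norm{p-q}_1$. The standard basis vectors are $e_i$, and $|z|=\sum_iz_i$ for $z\ge0$.

\section{The optimal rate of Policy Mirror Descent}
Our main theorem is the following lower bound.

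\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $A\ge2$, $K\ge1$, mirror map $R$, $\eta>0$ and $\eps\in[0,1]$, there are an MDP with $A$ actions and $\gamma=1/2$, a $(2,0)$-VGD polytope $\Pi$, and $\pi^1\in\Pi^\eps$, such that Algorithm~\ref{alg:pmd} satisfies
\[
\min_{k\le K}V(\pi^k)-V^\star(\Pi)\ \ge\
\begin{cases}c\min\{1,(A/K)^{2/3}\}&\text{if }\eps>0,\\ c&\text{if }\eps=0.\end{cases}
\]
For $\eps<1$, the same holds for the non-exploratory versions of the iterates.
\end{theorem}

In the next two theorems, the MDP and the initial policy are arbitrary, and $\Pi$ is compact, convex and $(C_\star,\epsvgd)$-VGD with $C_\star\ge1$. Both are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:euclid}
Let $R(p)=\frac12\norm p_2^2$, $\eps=\min\{\frac12,(C_\star A/K)^{2/3}\}$ and $\eta=\sqrt\eps/(2AH^3)$. Then
\[
V(\pi^K)-V^\star(\Pi)\le37\,C_\star^{5/3}H^3(A/K)^{2/3}+\epsvgd .
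\]
\end{theorem}

\begin{theorem}\label{thm:power}
Let $K\ge2$, and replace $B_R(p,q)$ by $\norm{p-q}_1^\nu$ in Algorithm~\ref{alg:pmd}. Take $\eps=\min\{\frac12,\frac{2C_\star\ln K}{K-1}\}$, $\nu=\log_2(A/\eps^5)$ and $\eta=(2\eps)^\nu/(H\eps)^2$. Then
\[
V(\pi^K)-V^\star(\Pi)\le96\,C_\star^2H^3\,\frac{\ln K}{K}+\epsvgd .
\]
\end{theorem}

\paragraph{Analysis overview.}
We aim for an error of order $\sigma^2$. Up to an additive constant, our instances have value proportional to
\[
\sigma^2(1-|z|)\Big(F(x)+\sum_iz_ic_i(x)\Big).
\]
We call $z_i$ an \emph{exit}, $c_i$ its \emph{toll}, and $x$ the \emph{driver}. Every policy with $|z|=1$ is optimal. At every $x$ some toll is small, and this gives VGD whatever the shape of $F$.

An exit is opened by raising the probability of a rare action, which is initially at most $w$. The states that determine the tolls lie behind this action, so the proximal term charges little for changing them. A weak incentive $F$ can then keep changing which exit is cheap, and each exit closes again before it has opened appreciably.

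If $R$ resists the opening of exits, the driver is a clock with about $1/w$ stages. Each stage lasts about $J/\sigma^2$ iterations, where $J$ measures how strongly $R$ resists the driver. We show that one can take either $w\approx1/A$ and $J\gtrsim1/\sigma$, or $w\approx\sigma^2/A$ and $J\approx\sigma$. Both choices give $A/\sigma^3$ iterations. For all remaining mirror maps, a driver can oscillate forever.

\subsection{Local geometry of a mirror map}
We fix the absolute constants
\[
L=10^9,\qquad\kappa=10^{-6}L^{-4},\qquad w_0=10^{-4}L^{-2},\qquad\sigma_0=w_0/200 .
\]
We also fix $R$, $\eta$ and a scale $\sigma\in(0,\sigma_0]$. All lemmas in this section assume $\eps\le\sigma^2$. Put
\[
\tau=16\kappa\sigma^2,\qquad\Gamma=16L\tau,\qquad G_\star=\kappa\sigma/4,\qquad w_1=\sigma^2/A,
\]
and note that $G_\star\ge2\Gamma$. Let $P$ be the convex set of distributions whose entries are positive and at least $\eps/A$. For $p,q\in P$ define
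\[
J(p,q)=\ip{\nabla R(p)-\nabla R(q),p-q}/\eta .
\]

\begin{definition}[Dial]
A \emph{dial} is a pair $p,q\in P$ with ${\rm TV}(p,q)\ge\sigma$. Its \emph{stiffness} is $J=J(p,q)$. For $x\in[0,1]$ let
\[
h(x)=\frac{R(p+x(q-p))+R(q-x(q-p))}{2\eta}.
\]
Then $h'(1-x)=-h'(x)$ and $h'(1)-h'(0)=J$.
\end{definition}

\begin{definition}[Gate]
A \emph{gate} consists of $\bar p\in P$ and actions $a\ne b$ with $\bar p_b\ge1/2$. For $t\in[0,1/4]$ let
\[
\psi(t)=R(\bar p+t(e_a-e_b))/\eta,\qquad G(t)=\psi'(t)-\psi'(0).
\]
The function $G$ is continuous and strictly increasing.
\end{definition}

The next lemma is the source of the factor $A$. For every mirror map, some move of length about $1/A$ is as hard to complete as some move of constant length.

\begin{lemma}\label{lem:cube}
Let $w=w_0/(A-1)$. There are a dial with ${\rm TV}(p,q)\ge w_0/2$ and a gate with $\bar p_a\le w$ such that $G(w)\ge J/w_0$.
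\end{lemma}
\begin{proof}
Label the actions $0,\dots,A-1$. For $I\subseteq\{1,\dots,A-1\}$, let $p(I)\in P$ give probability $w_1+w\mathbf 1\{a\in I\}$ to each $a\ge1$. The remainder, which is at least $1/2$, goes to action $0$. Put $g_a(I)=\ip{\nabla R(p(I)),e_a-e_0}/\eta$, and let $\chi_a(I)$ be $1$ if $a\in I$ and $-1$ otherwise. Then $p(I)-p(I^c)=w\sum_a\chi_a(I)(e_a-e_0)$, so for uniformly random $I$,
\[
\E\,J(p(I),p(I^c))=2w\sum_{a\ge1}\E[\chi_a(I)g_a(I)]=w\sum_{a\ge1}\E\big[g_a(I\cup\{a\})-g_a(I\setminus\{a\})\big].
\]
The last difference is $G(w)$ for the gate $(p(I\setminus\{a\}),a,0)$, which has $\bar p_a=w_1\le w$. Choose the pair $(p(I),p(I^c))$ of least stiffness and the gate of greatest $G(w)$. The pair has total variation at least $(A-1)w/2=w_0/2$.
\end{proof}

\subsection{A family of gradient dominated instances}
Fix a dial, a gate, and a \emph{width} $w$ with $\bar p_a\le w\le w_0$. We work with polynomials in formal variables of two kinds, called \emph{dial inputs} and \emph{gate inputs}. A non-constant monomial with coefficient $\alpha$ and $j\le2$ dial factors has \emph{size} $\sigma^{2-j}|\alpha|$. The size of a polynomial is the sum of these sizes.

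\begin{definition}[Design]\label{def:design}
A \emph{design} consists of a polytope $X$ together with the following.
\begin{enumerate}
\item[(a)] Dial inputs, each a linear form $X\to[0,1]$, and gate inputs, each a linear form $X\to[0,w]$. Each input has a nonnegative \emph{ballast}, zero unless specified. The ballasts sum to at most $1/16$.
\item[(b)] A polynomial $F$ in the inputs, of size at most $L$, whose monomials have at most one gate factor and two dial factors. Every coordinate of $x\in X$ is a dial input that occurs in $F$.
\item[(c)] At most $L$ tolls $c_i$. Each is a quadratic in one dial input, with coefficients of absolute sum at most $L$.
\end{enumerate}
On both $X$ and $X/(1-\eps)$ we require $1\le F\le3$, $c_i\ge0$ for all $i$, and $\min_ic_i\le1/4$.
\end{definition}

For each toll we add an exit $z_i$, and a gate input $z_i/4\in[0,1/4]$ with ballast $1/(16L)$. Let
\[
\Theta=X\times\{z\ge0:|z|\le1-\eps\},\qquad f(x,z)=(1-|z|)\Big(F+\sum_iz_ic_i\Big).
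\]
The following lemma turns $f$ into a value function and identifies the PMD update. Its proof is in Appendix~\ref{app:realize}.

\begin{lemma}\label{lem:realize}
For every design there are an MDP with $\gamma=1/2$, a constant $V_0$, and an affinely parametrized class $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with the following properties.
\begin{enumerate}
\item[(i)] $V(\pi_\theta^\eps)=V_0+\kappa\sigma^2f(\theta)$ and $V(\pi_\theta)=V_0+\kappa\sigma^2f(\theta/(1-\eps))$.
\item[(ii)] PMD maps $\theta$ to the unique minimizer $\theta^+$, over $\theta'\in\Theta$, of
\begin{equation}\label{eq:reduced}
\kappa\sigma^2\ip{\nabla f(\theta),\theta'}+\sum_{\text{dial inputs }\ell}\omega_\ell B_h(\ell(\theta'),\ell(\theta))+\sum_{\text{gate inputs }t}\omega_tB_\psi(t(\theta'),t(\theta)),
\end{equation}
where the weights $\omega\in[0,1]$ depend on $\theta$.
\item[(iii)] The weight of an input is its ballast plus a nonnegative excess. The excess is at most $256\kappa$ times the total size of the monomials of $f$ containing that input, and at most $1/(100L)$.
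\item[(iv)] Let $\ell$ be a dial input without ballast. If every monomial of $f$ containing $\ell$ has a gate factor whose value at $\theta$ is at most $t$, then $\omega_\ell\le(\bar p_a+t)/2$.
\end{enumerate}
\end{lemma}

Problem~\eqref{eq:reduced} splits into one problem for $x$ and one for $z$. Call $\theta$ \emph{quiet} if $z_i\le4w$ for all $i$. At a quiet point,
\begin{equation}\label{eq:quiet}
|z|\le4Lw\le0.01,\qquad\sum_iz_ic_i\le4L^2w\le1,\qquad\sum_iz_i|c_i'|\le8L^2w .
\end{equation}
We track exit $i$ through its dual variable $\zeta_i=G(z_i/4)$.

\begin{lemma}\label{lem:exits}
The class $\Pi$ of Lemma~\ref{lem:realize} is $(2,0)$-VGD. If $\theta$ is quiet, then both $\pi_\theta$ and $\pi_\theta^\eps$ have value at least $V^\star(\Pi)+\kappa\sigma^2/2$. If $\zeta_i\le G(w)-\Gamma$ for all $i$, then $\theta$ and $\theta^+$ are quiet, and
\[
\zeta_i^+\le\begin{cases}\zeta_i+\Gamma&\text{always},\\ \zeta_i&\text{if }c_i(x)\ge9,\\ \max\{0,\zeta_i-40\Gamma\}&\text{if }c_i(x)\ge400.\end{cases}
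\]
\end{lemma}
\begin{proof}
Let $W=F+\sum_iz_ic_i\ge1$, so that $f=(1-|z|)W$ and $\partial_{z_i}f=(1-|z|)c_i-W$. On $\Theta/(1-\eps)$ the minimum of $f$ is $0$, attained when $|z|=1$. Hence $V^\star(\Pi)=V_0$. At any point of this set choose $i$ with $c_i\le1/4$. Increasing $z_i$ by $1-|z|$ is feasible, and it decreases the linearization of $f$ by at least $(1-|z|)(W-1/4)\ge f/2$. This proves VGD. The claim about values follows from $f\ge1-|z|$ and Eq.~\eqref{eq:quiet}.

For the update, let $\omega_i\in[\frac1{16L},\frac1{8L}]$ be the weight of exit $i$, and consider the candidate
\[
\zeta_i^+=\max\{0,\ \zeta_i-(4\kappa\sigma^2/\omega_i)\,\partial_{z_i}f\},\qquad\text{where }\ \Gamma/8\le4\kappa\sigma^2/\omega_i\le\Gamma/4 .
\]
By Eq.~\eqref{eq:quiet}, $\partial_{z_i}f\ge0.99c_i-4$, which gives the three bounds. In particular $\zeta_i^+\le G(w)$, so the candidate is quiet and feasible. It satisfies the first-order conditions of \eqref{eq:reduced} for the constraints $z\ge0$, and is therefore the update.
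\end{proof}

\subsection{Three drivers}
Call an instance \emph{$n$-hard} if $\gamma=1/2$, its class is a $(2,0)$-VGD polytope, and for all $k\le n$ both $\pi^k$ and its non-exploratory version have value at least $V^\star(\Pi)+\kappa\sigma^2/4$. Each lemma below assumes a dial, a gate and a width $w\in[\bar p_a,w_0]$. The proofs are in Appendices~\ref{app:clock}--\ref{app:cycle}.

\begin{lemma}[Clock]\label{lem:clock}
If $T:=J/\tau\ge3$ and $G(w)\ge J/w_0$, then there is a $(w_0T/w)$-hard instance.
\end{lemma}

\begin{lemma}[Two-cycle]\label{lem:osc}
Suppose that $w\le\sigma$, $J\le G_\star$ and $G(w)\le G_\star$. If $G(w)\ge2\Gamma$ or $w=\sigma$, then there is an $\infty$-hard instance.
\end{lemma}

\begin{lemma}[Three-cycle]\label{lem:cycle}
Suppose that $\eps=0$, $G(w)\ge2\Gamma$, and $vG(v)+\bar p_aJ\le\kappa\sigma^2v/4$ for some $v\in(0,w]$. Then there is an $\infty$-hard instance.
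\end{lemma}

\subsection{Proof of main result}
It remains to show that one of the three drivers applies to every mirror map. We prove Theorem~\ref{thm:lower} with $c=\kappa\sigma_0^2/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\eps>0$]
Let $\sigma=\sigma_0\min\{1,(A/K)^{1/3}\}$. The required error is then $\kappa\sigma^2/4$, and
\begin{equation}\label{eq:K}
K\le\sigma_0^3A/\sigma^3\le w_0^3A/(2048\sigma^3).
\end{equation}

\emph{Case 0: $\eps>\sigma^2$.} Take an initial state $s_0$, a state $s_1$, and a cost-free absorbing state. At $s_0$, action $1$ is free and leads to $s_1$, while the other actions cost $\eps/8$ and lead to absorption. At $s_1$, action $1$ is free, the others cost $1$, and all lead to absorption. The policies in $\Pi$ play $xe_1+(1-x)e_2$ at $s_0$, for $x\in[0,1]$, and $e_1$ elsewhere. Their value $(1-x)\eps/8$ is linear in $x$, so $\Pi$ is $(2,0)$-VGD and $V^\star(\Pi)=0$.

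On $\Pi^\eps$ we have $Q_{s_0,1}=\frac12\eps(1-1/A)\ge\eps/4$, and every other action at $s_0$ has value $\eps/8$. Thus PMD started at $x=0$ stays there. Both versions of this policy have value at least $\eps/8\ge\kappa\sigma^2/4$.

From now on $\eps\le\sigma^2$, and it suffices to find a $K$-hard instance. Put $J_\star=w_0G_\star$, so that $J_\star/\tau=w_0/(64\sigma)\ge3$.

\emph{Case 1: every dial has stiffness at least $J_\star$.} Take the dial, gate and width of Lemma~\ref{lem:cube}. Cut the dial into $M=\lfloor w_0/(2\sigma)\rfloor\ge w_0/(4\sigma)$ equal pieces, each of which is a dial. By telescoping, $J$ equals $M$ times the sum of their stiffnesses. Hence
\[
T=J/\tau\ge M^2J_\star/\tau\ge\max\{3,\ w_0^3/(1024\sigma^3)\}.
\]
Lemma~\ref{lem:clock} gives an $(A-1)T$-hard instance, and $(A-1)T\ge K$ by Eq.~\eqref{eq:K}.

\emph{Case 2: some dial $(p,q)$ has stiffness below $J_\star$.} Let $\cA_+=\{a:q_a>p_a\}$, and pick $a\in\cA_+$ and $b\notin\cA_+$. Use the gate $(\bar p,a,b)$ in which $\bar p$ gives probability $w_1$ to every action other than $b$.

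Suppose first that $G(w_1)\ge G_\star$. The pair $(\bar p,\bar p+\frac14(e_a-e_b))$ has stiffness $G(1/4)/4\ge J_\star$. Interpolate linearly between this pair and $(p,q)$. Every intermediate pair is a dial, because its second member puts at least $\sigma$ more mass on $\cA_+$ than its first. By continuity, one of them has stiffness exactly $J_\star$. Apply Lemma~\ref{lem:clock} to this dial with $w=w_1$. The resulting instance is hard for $w_0^2A/(64\sigma^3)\ge K$ iterations.

Suppose instead that $G(w_1)<G_\star$. Let $w$ be the largest number in $[w_1,\sigma]$ with $G(w)\le G_\star$. Then $w=\sigma$ or $G(w)=G_\star\ge2\Gamma$, so Lemma~\ref{lem:osc} applies with the dial $(p,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\eps=0$]
Let $\sigma=\sigma_0$. Fix actions $a\ne b$ and a distribution $p(0)$ with $p(0)_a=0$, $p(0)_b\ge3/4$, and all other entries positive. For $t\in(0,1/2]$ put $p(t)=p(0)+t(e_a-e_b)$ and $\Psi(t)=R(p(t))/\eta$. Every $t_0\in(0,1/4]$ defines a gate $(p(t_0),a,b)$, with $\bar p_a=t_0$ and $G(t)=\Psi'(t_0+t)-\Psi'(t_0)$. Let $G_0=\Psi'(2\sigma)-\Psi'(\sigma)$.

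If $G_0\le G_\star$, apply Lemma~\ref{lem:osc} with $t_0=w=\sigma$ and the dial $(p(\sigma),p(2\sigma))$, whose stiffness is $\sigma G_0$.

Otherwise use the dial $(p(\sigma),p(\sigma+\frac14))$, which has $J\ge G_\star/4\ge3\tau$. If $\Psi'(0+)=-\infty$, let $w=w_0/K$, and choose $t_0\le w$ so small that $\Psi'(w)-\Psi'(t_0)\ge J/w_0$. Lemma~\ref{lem:clock} then gives a $K$-hard instance.

If $\Psi'(0+)$ is finite, choose $v\in(0,\sigma]$ with $\Psi'(2v)-\Psi'(0+)\le\kappa\sigma^2/8$. Let $t_0=\min\{v,\kappa\sigma^2v/(8J)\}$ and $w=2\sigma$. Then $G(w)\ge G_0\ge2\Gamma$ and $vG(v)+t_0J\le\kappa\sigma^2v/4$, so Lemma~\ref{lem:cycle} applies.
\end{proof}

\section{Conclusions and outlook}
Over convex VGD classes, the best rate of fixed-step PMD is $(A/K)^{2/3}$. The Euclidean regularizer attains it, and no mirror map has a state-independent rate without exploration. Two questions remain open.
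\begin{itemize}
\item \textbf{Varying step sizes.} Our choice of driver depends on $\eta$. A lower bound for schedules that span many scales, or for line search, would seem to need one instance that combines several drivers.
\item \textbf{The remaining parameters.} We do not know whether the factor $C_\star^{5/3}H^3$ in Theorem~\ref{thm:euclid} is optimal, or how well the update of Theorem~\ref{thm:power} tolerates sampling error.
\end{itemize}

\appendix
\section{Deferred proofs: the lower bound}

\subsection{Proof of Lemma~\ref{lem:realize}}\label{app:realize}
We describe the MDP together with the policies $\pi^\eps_\theta$. All their action distributions lie in $P$, so $\pi_\theta=(\pi_\theta^\eps-\eps u)/(1-\eps)$ is also a policy.

\paragraph{Probes.}
A probe is a set of signed states, one of which is entered uniformly at random. The action played there is then accepted or rejected.

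A probe for a gate input $t$ has two states. They play $\bar p+t(e_a-e_b)$ and $\bar p$, and have signs $+$ and $-$. Only action $a$ is accepted. The acceptance probability is $\bar p_a+t/2$. The \emph{signal}, defined as the expectation of the sign times the indicator of acceptance, is $t/2$.

A probe for a dial input $\ell$ has four states. They play
\[
p+\ell(q-p),\qquad p,\qquad q-\ell(q-p),\qquad q,
\]
and have signs $+,-,-,+$. An action $a'$ is accepted with probability $\sigma\mathbf 1\{q_{a'}>p_{a'}\}/{\rm TV}(p,q)$. The signal is $\sigma\ell/2$.

In both probes the signs sum to zero. Passing from $\pi^\eps_\theta$ to $\pi_\theta$ therefore divides each signal by $1-\eps$.

\paragraph{The MDP.}
There are three absorbing states, with costs $0$, $1/2$ and $1$, at which all policies are uniform. We call the middle one neutral. All other states cost $1/2$.

Each non-constant monomial of $f$ has some degree $d\le4$, with $j\le2$ dial factors and a coefficient $\alpha$. Give it a fresh sequence of $d$ probes, one for each factor, with the gate probes first. Rejection leads to the neutral state and acceptance leads to the next probe. The states also record the product of the signs seen so far, which does not affect the policy. Acceptance at the last probe leads to the absorbing state of cost $1$ if this product equals ${\rm sign}(\alpha)$, and to the one of cost $0$ otherwise. The MDP starts in this sequence with probability $\kappa4^d\sigma^{2-j}|\alpha|$.

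For an input with ballast $m$, add a single probe that always leads to the neutral state, and start there with probability $4m$. These probabilities sum to at most $1/2$. The size of $f$ is at most $(1+4L)(L+4L^2)\le25L^3$, so the monomials use total probability at most $6400\kappa L^3\le1/(100L)$. The remaining initial mass goes to the neutral state. Unreachable states are discarded.

\paragraph{Verification.}
Relative to a constant cost of $1/2$, entering the absorbing state of cost $1$ or $0$ at time $d$ changes the return by $\pm2^{-d}$. The expected sign of this change, counting rejection as zero, is the product of the $d$ signals. A monomial therefore contributes
\[
\kappa4^d\sigma^{2-j}\alpha\cdot2^{-d}\cdot2^{-d}\sigma^j\prod(\text{factors})=\kappa\sigma^2\alpha\prod(\text{factors})
\]
to $V(\pi_\theta^\eps)$. Under $\pi_\theta$ every factor is divided by $1-\eps$. This proves (i).

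Define the weight of an input as the total occupancy, under $\pi_\theta^\eps$, of the states whose distribution involves that input. By Eq.~\eqref{eq:basic} and (i), the linear term of the PMD objective is $\kappa\sigma^2\ip{\nabla f(\theta),\theta'}$ up to a constant. The two varying states of a dial probe have equal occupancy, so their proximal terms average to $B_h$. This gives \eqref{eq:reduced}. Every coordinate of $\theta$ is proportional to an input of positive weight, so the objective is strictly convex. This proves (ii).

A ballast probe contributes $4m\cdot(1-\gamma)\cdot\frac12=m$ to the weight of its input. The states of a sequence have total occupancy at most its starting probability. This proves (iii). The dial probes of a sequence are reached only after all its gate probes have accepted, so in (iv) the weight is at most $(\bar p_a+t/2)/(100L)$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
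\paragraph{The design.}
Let $N=\lceil4w_0/w\rceil$, so that $N\ge4$ and $Nw\le5w_0$. Let $X=\{1\ge x_1\ge\dots\ge x_N\ge0\}$, with the conventions $x_0=1$ and $x_{N+1}=0$. The dial inputs are the $x_j$, each with ballast $1/(16N)$, and
\[
y=x_3-x_6+x_9-\dots=:\sum_j\chi_jx_j\in[0,1].
\]
Take
\begin{equation}\label{eq:tolls}
F=2-\frac1N\sum_{j=1}^Nx_j\Big(x_{j-1}+\frac{x_j}2-\frac23\Big),\qquad c_i=(40y-i)^2\quad(i=0,\dots,40).
\end{equation}
Since $1/(1-\eps)\le1.01$, this satisfies Definition~\ref{def:design}. Start at $x=(1,0,\dots,0)$ and $z=0$.

At a quiet point, $16N$ times the objective for $x$ in \eqref{eq:reduced} is
\[
\Phi(x')=-\tau\sum_jg_jx_j'+\sum_j\alpha_jB_h(x_j',x_j)+\beta B_h(y',y),\qquad g_j=-N\partial_{x_j}f .
\]
The monomials containing $x_j$ have total size at most $20L/N$, so $\alpha_j\in[1,1.01]$ by Lemma~\ref{lem:realize}(iii). Every monomial containing $y$ contains an exit, so $\beta\le16Nw\le0.01$ by Lemma~\ref{lem:realize}(iv). By Eq.~\eqref{eq:quiet},
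\begin{equation}\label{eq:force}
\big|g_j-(x_{j-1}+x_j+x_{j+1}-\tfrac23)\big|\le\tfrac73|z|+8L^2Nw\le0.01 .
\end{equation}

\paragraph{One update.}
Let $\xi_j=h'(x_j)-h'(0)\in[0,J]$. By symmetry of $h$, the value $\xi_j=J/2$ corresponds to $x_j=1/2$. Say that $x$ is in \emph{stage $j$} if
\[
x_i=1\ \text{ for }i<j,\qquad x_i=0\ \text{ for }i>j+1,\qquad\xi_{j+1}<J/2,\qquad\xi_j\ge\xi_{j+1}+J/2 .
\]
The initial point is in stage $1$. Consider a quiet point in stage $j\le N-2$. We claim that only the coordinates $i\in\{j,j+1\}$ change, and that for these $\xi_i^+$ is the projection onto $[0,J]$ of $\xi_i+d_i$, where
\[
d_i=\tau g_i/(\alpha_i+\beta|\chi_i|).
\]

We first check that this candidate is feasible. Since $x_j\ge1/2>x_{j+1}$, Eq.~\eqref{eq:force} gives $g_j\in[0.82,1.85]$, $|g_{j+1}|\le0.85$ and $g_{j+1}\le g_j-0.98$. It also gives $g_{j+1}\ge0.32$ when $x_j=1$. Hence
\begin{equation}\label{eq:incr}
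0.8\tau\le d_j\le2\tau,\qquad|d_{j+1}|\le\tau,\qquad d_{j+1}\le d_j,\qquad d_{j+1}\ge0.31\tau\ \text{ if }x_j=1 .
\end{equation}
It follows that
\begin{equation}\label{eq:lead}
\xi_j^+\ge\min\{J,\ \xi_{j+1}^++J/2\},
\end{equation}
so the candidate lies in $X$.

Next we check optimality. At the candidate,
\[
\partial_i\Phi=-\tau g_i+\alpha_i(\xi_i^+-\xi_i)+\beta\chi_i\big(h'(y^+)-h'(y)\big).
\]
At most one $i\in\{j,j+1\}$ has $\chi_i\ne0$, and if none does then $y^+=y$. For such an $i$, both before and after the update, $y=x_i$ if $\chi_i=1$ and $y=1-x_i$ if $\chi_i=-1$. Symmetry of $h$ gives $\chi_i(h'(y^+)-h'(y))=\xi_i^+-\xi_i$ in either case. Thus the two moving coordinates satisfy the first-order conditions for the interval $[0,1]$.

For every other coordinate, the last term of $\partial_i\Phi$ is at most $0.02\tau$ in absolute value. If $i<j$, then $g_i\ge1$, so $\partial_i\Phi<0$ at $x_i=1$. If $i>j+1$, then $g_i\le-0.15$, so $\partial_i\Phi>0$ at $x_i=0$. The candidate therefore satisfies the first-order conditions for the box $[0,1]^N\supseteq X$, which proves the claim.

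\paragraph{Length of a stage.}
By Eq.~\eqref{eq:lead}, the new point is again in stage $j$ if $\xi_{j+1}^+<J/2$. Otherwise $x_j^+=1$, and the new point is in stage $j+1$ with $\xi_{j+2}=0$. So stage $j$ lasts while $\xi_{j+1}$ climbs from $0$ to $J/2$. As long as the iterates are quiet, Eq.~\eqref{eq:incr} shows that this takes at least $T/2$ updates. It takes at most $\lceil T/1.6\rceil$ updates to reach $x_j=1$, and then at most $\lceil T/0.62\rceil$ more to end the stage. Since $T\ge3$, the total is at most $3T$.

\paragraph{The exits stay closed.}
Throughout stage $j$ we have $y=0$ if $j\equiv1\pmod6$, and $y=1$ if $j\equiv4\pmod6$. Every toll has $c_i(0)\ge400$ or $c_i(1)\ge400$. Hence every sixth stage is \emph{expensive} for exit $i$, meaning that $c_i\ge400$ throughout it.

We show by induction on the iteration that $\zeta_i\le15T\Gamma$ for all $i$ during stages $1,\dots,N-2$. Since $G(w)\ge T\tau/w_0\ge16T\Gamma$, the induction hypothesis makes Lemma~\ref{lem:exits} and the analysis above valid for all updates so far. During an expensive stage $\zeta_i$ does not increase, and it ends the stage at $0$ because $40\Gamma\cdot T/2\ge15T\Gamma$. At most five stages, hence at most $15T$ updates, precede the first expensive stage or separate two consecutive ones. Each of these updates raises $\zeta_i$ by at most $\Gamma$. This completes the induction.

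The first $(N-2)T/2\ge NT/4\ge w_0T/w$ iterates are therefore quiet, and Lemma~\ref{lem:exits} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}
Let $X=[0,1]$, with dial input $y=x$ and gate input $t=wx$. Take the tolls of Eq.~\eqref{eq:tolls} and
\[
F=2+t(y-1)/\sigma=2+(w/\sigma)\,x(x-1).
\]
This has size $1+\sigma$ and satisfies Definition~\ref{def:design}. Start at $x=0$ and $z=0$.

Consider a quiet point with $x\in\{0,1\}$. We have
\[
\partial_xf=(1-|z|)\Big(\frac w\sigma(2x-1)+\sum_iz_ic_i'\Big).
\]
By Eq.~\eqref{eq:quiet}, the linear term of \eqref{eq:reduced} decreases towards the opposite endpoint with slope at least $\kappa\sigma w/2$. Lemma~\ref{lem:realize}(iv) gives $\omega_y\le w$. The proximal terms thus have slope at most $wG(w)+wJ\le\kappa\sigma w/2$ on all of $X$. Hence $x^+=1-x$.

Suppose $G(w)\ge2\Gamma$. Each toll is at least $400$ on every second update, so Lemma~\ref{lem:exits} gives $\zeta_i\le\Gamma$ at all times, by induction. All iterates are quiet, and the instance is $\infty$-hard.

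Suppose instead that $w=\sigma$. Restrict the class to the face $z=0$, on which $x$ alternates as above. There $f=2+x(x-1)$ is convex, so the class is $(2,0)$-VGD. The minimum of $f$ is $7/4$, while $f\ge2$ at $0$, $1$ and $1/(1-\eps)$. This instance is also $\infty$-hard. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Let $X$ be the probability simplex on three points, with indices modulo $3$. The dial inputs are $x_l$, the gate inputs are $t_l=vx_l$, and $F=2-\sum_lt_lx_{l-1}^2$. For each $l$ there is a \emph{main} toll $400(1-x_l^2)$, and there are \emph{auxiliary} tolls $(10^4x_l-i)^2$ for $i=3,\dots,9997$. Every point of $X$ has some $x_l\ge1/3$. If $x_l\le0.9997$ then an auxiliary toll is at most $1/4$, and otherwise the main toll is. So this is a design.

Start at $x=e_1$ and $z=0$. We claim that at iteration $k\equiv l$ we have $x=e_l$, and that all exits vanish except possibly main exit $l-1$, which has $\zeta\le\Gamma$. Assume this at some iteration. The auxiliary tolls are at least $9$, and the main tolls $l\pm1$ equal $400$. By Lemma~\ref{lem:exits}, only main exit $l$ can be nonzero after the update, and it has $\zeta\le\Gamma$.

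It remains to show that $x^+=e_{l+1}$. Main toll $l-1$ has zero derivative at $x_{l-1}=0$, so $\nabla_xf=-(1-|z|)v\,e_{l+1}$. Every monomial containing $x_l$ or $x_{l+1}$ has a gate factor that currently vanishes: $t_{l+1}$, $t_{l-1}$, or an exit other than main exit $l-1$. By Lemma~\ref{lem:realize}(iv), these two dial inputs have weight at most $\bar p_a$.

Now differentiate \eqref{eq:reduced} at $x'=e_{l+1}$. The derivative in coordinate $l-1$ is zero, since that coordinate has not moved. In each of the other two coordinates, the proximal terms contribute at most $vG(v)+\bar p_aJ\le\kappa\sigma^2v/4$ in absolute value. The derivative is therefore at least $-\kappa\sigma^2v/4$ in coordinate $l$, and at most $-\kappa\sigma^2v/4$ in coordinate $l+1$. Thus $e_{l+1}$ is the minimizer over the simplex. All iterates are quiet, and Lemma~\ref{lem:exits} finishes the proof. \qed

\section{Deferred proofs: the upper bounds}\label{app:upper}
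\subsection{Auxiliary lemmas}
The first lemma refines the local smoothness lemma of \citet{sherman2025a}. It saves a factor $\sqrt A$ in the Euclidean bound, and extends the $\ell_1$ bound from $\nu=2$ to all $\nu\ge2$.

\begin{lemma}\label{lem:smooth}
Suppose $\pi_{s,a}\ge\alpha>0$ for all $s,a$. For any policy $\tilde\pi$, with $\delta=\tilde\pi-\pi$, and any $\nu\ge2$,
\[
|V(\tilde\pi)-V(\pi)-\ip{\nabla V(\pi),\delta}|\le H^3\min\Big\{\sqrt{A/\alpha}\,\norm\delta^2_{L^2(\mu^\pi),2},\ \ \alpha^{-1/\nu}\norm\delta^2_{L^\nu(\mu^\pi),1}\Big\}.
\]
\end{lemma}
\begin{proof}
All expectations are over trajectories of $\pi$. Let $m_j(s,a)=\E[\norm{\delta_{s_j}}_1\mid s_0=s,a_0=a]$. Since $\delta_s$ sums to zero, $|\ip{Q^{\tilde\pi}_s,\delta_s}|\le\frac H2\norm{\delta_s}_1$. Applying Eq.~\eqref{eq:basic} from the state following $(s,a)$ gives $|Q^{\tilde\pi}_{s,a}-Q^\pi_{s,a}|\le\frac H2\sum_{j\ge1}\gamma^jm_j(s,a)$. Subtracting the two identities in Eq.~\eqref{eq:basic}, the left side of the lemma is at most
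\[
\frac H2\sum_{t\ge0}\sum_{j\ge1}\gamma^{t+j}D_{t,j},\qquad D_{t,j}=\E\sum_a|\delta_{s_t,a}|\,m_j(s_t,a).
\]
By Jensen's inequality and $\pi_{s,a}\ge\alpha$,
\[
\E\sum_am_j(s_t,a)^\nu\le\alpha^{-1}\,\E\norm{\delta_{s_{t+j}}}_1^\nu .
\]

For the first bound put $n_t=(\E\norm{\delta_{s_t}}_2^2)^{1/2}$. Cauchy--Schwarz and the last display with $\nu=2$ give $D_{t,j}\le\sqrt{A/\alpha}\,n_tn_{t+j}$. For the second put $n_t=(\E\norm{\delta_{s_t}}_1^\nu)^{1/\nu}$, and bound the sum over $a$ by $\norm{\delta_{s_t}}_1\norm{m_j(s_t,\cdot)}_\nu$. Cauchy--Schwarz and $\nu\ge2$ give $D_{t,j}\le\alpha^{-1/\nu}n_tn_{t+j}$.

In both cases,
\[
\sum_{t,j}\gamma^{t+j}n_tn_{t+j}\le\sum_{j\ge1}\gamma^{j/2}\sum_t\frac{\gamma^tn_t^2+\gamma^{t+j}n_{t+j}^2}2\le2H\sum_t\gamma^tn_t^2\le2H^2\norm\delta^2,
\]
where $\norm\delta$ is the corresponding norm and the last step is Jensen's inequality.
\end{proof}

The second lemma is a version of the exploration lemma in the same work.

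\begin{lemma}\label{lem:explore}
Let $\Pi$ be $(C_\star,\epsvgd)$-VGD with $C_\star\ge1$, and let $\eps\le1/2$. Every $\pi\in\Pi$ satisfies
\[
V(\pi^\eps)-V^\star(\Pi)\le2C_\star\max_{\tilde\pi\in\Pi}\ip{\nabla V(\pi^\eps),\pi^\eps-\tilde\pi^\eps}+5C_\star H^3\eps+\epsvgd .
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:basic}, the values and action values of $\pi$ and $\pi^\eps$ differ by at most $\eps H^2$. Their trajectories can be coupled so that the states at time $t$ differ with probability at most $t\eps$. Hence $\norm{\mu^{\pi^\eps}-\mu^\pi}_1\le2\eps H$, and
\[
|\ip{\nabla V(\pi^\eps)-\nabla V(\pi),\pi-\tilde\pi}|\le H(2\eps H^2+2\eps H\cdot H)=4\eps H^3 .
\]
Now apply VGD at $\pi$. The claim follows because $\pi^\eps-\tilde\pi^\eps=(1-\eps)(\pi-\tilde\pi)$ and the maximum is nonnegative.
\end{proof}

In both proofs below let $E_k=V(\pi^k)-V^\star(\Pi)-5C_\star H^3\eps-\epsvgd\le H$. By Lemma~\ref{lem:explore}, there is $\hat\pi^k\in\Pi^\eps$ with $\ip{\nabla V(\pi^k),\pi^k-\hat\pi^k}\ge E_k/(2C_\star)$. If $\eps=1/2$, the bound claimed in either theorem exceeds $H$, so we assume $\eps<1/2$.

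\subsection{Proof of Theorem~\ref{thm:euclid}}
Let $\beta=AH^3/\sqrt\eps=1/(2\eta)$. The update minimizes
\[
\ip{\nabla V(\pi^k),\pi-\pi^k}+\beta\norm{\pi-\pi^k}^2_{L^2(\mu^k),2},
\]
which bounds $V(\pi)-V(\pi^k)$ from above by Lemma~\ref{lem:smooth} with $\alpha=\eps/A$. Comparing with $\pi^k+\lambda(\hat\pi^k-\pi^k)$ gives
\[
E_{k+1}\le E_k-\frac{\lambda E_k}{2C_\star}+2\beta\lambda^2\qquad\text{for all }\lambda\in[0,1].
\]
Thus $E_k$ is non-increasing, and we may assume $E_K>0$. The choice $\lambda=E_k/(8C_\star\beta)\le1$ gives $E_{k+1}\le E_k-E_k^2/(32C_\star^2\beta)$, so $1/E_{k+1}\ge1/E_k+1/(32C_\star^2\beta)$. Since $E_1\le32C_\star^2\beta$, we obtain $E_K\le32C_\star^2\beta/K=32C_\star H^3\eps$. The error is therefore at most $37C_\star H^3\eps+\epsvgd$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}
Let $\delta=\pi^{k+1}-\pi^k$ and $n=\norm\delta_{L^\nu(\mu^k),1}$. Comparing $\pi^{k+1}$ with $\pi^k$ in the update gives $n^\nu/\eta\le-\ip{\nabla V(\pi^k),\delta}\le H^2$, so $n\le2\eps^{1-2/\nu}$. By Lemma~\ref{lem:smooth}, the linearization error is at most
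\[
H^3(A/\eps)^{1/\nu}n^2\le4H^3\eps^2(A/\eps^5)^{1/\nu}=8H^3\eps^2 .
\]
The policy $\pi^k+\eps(\hat\pi^k-\pi^k)$ has proximal term at most $(2\eps)^\nu/\eta=H^2\eps^2$. Comparing $\pi^{k+1}$ with it gives
\[
E_{k+1}\le\Big(1-\frac\eps{2C_\star}\Big)E_k+9H^3\eps^2 .
\]
Hence $E_K\le H/K+18C_\star H^3\eps\le19C_\star H^3\eps$. The error is at most $24C_\star H^3\eps+\epsvgd$, and $\eps\le4C_\star\ln K/K$ completes the proof. \qed

\end{document}
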